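# The limits of allocation-monotonicity with multiple defensive resources

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender divides several divisible resources among sites and plays a zero-sum game against an attacker. Each resource reduces the damage at a site linearly until none is left. Golany, Goldberg and Rothblum proved that if the attacker strikes one site and a single budget grows, then the corresponding resource need not be withdrawn from any site to restore equilibrium. We determine all polytopes of attacker actions for which this conclusion holds for all data. The criterion involves only efficient faces of dimension one and two. Against every other polytope we construct a two-resource game in which the entire deployed stock must move. For an attacker who randomizes over a family of target sets, the conclusion holds exactly when the only restriction is a quota on the number of disjoint groups of sites that may be hit. For every other family we find the exact worst-case cost of leaving the resource at its old equilibrium positions. The defender may receive an arbitrarily small share of the benefit of the new budget, and may need almost twice that budget to receive all of it.

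**Keywords** Multiple resource allocation · Polyhedral games · Nash equilibria · Allocation monotonicity · Multiple attacks

## 1 Introduction

Defensive budgets are usually granted in installments, and installed defenses are expensive to move. It therefore matters whether an allocation that is optimal for today's budget can be extended to one that is optimal for a larger budget. With one resource and an attacker who selects one site, this follows from the explicit form of the minimax allocation; see Luss (1992) and Golany et al. (2009). Golany et al. (2012) showed that it fails with two resources. They also proved a weak substitute for any number of resources: when one budget increases, the other resources may have to be rearranged, but the resource whose budget increased can stay where it is. This suggests investing in the resources that are hardest to move.

Golany et al. (2012) close by proposing attackers composed of several teams. Attacks on several targets have also been studied in security games, for example by Korzhyk et al. (2011) and Wang and Shroff (2017), mainly with a view to computing equilibria. The current paper asks exactly how much freedom the attacker can be given before weak monotonicity is lost.

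We answer this question for all polytopes of attacker actions (Theorem 1). When the attacker chooses among sets of targets the answer is explicit (Theorem 2). Weak monotonicity holds against an attacker who may strike any $\kappa$ sites. Apart from grouping sites and adding sites that can always be struck, it holds against no other such attacker. Two teams that are confined to separate territories already destroy it. Moreover, every family of target sets that violates weak monotonicity does so to the largest extent that convexity permits (Theorem 3).

Several related results are known. Frederickson and Solis-Oba (1998) showed that one budget for raising the weight of a minimum matroid basis can be spent greedily. Immunity to Braess's paradox was characterized by series-parallel networks (Milchtaich 2006) and by matroids (Fujishige et al. 2017). Cominetti et al. (2024) gave sufficient conditions for equilibrium loads in congestion games to be monotone in the demands. Our question is in the spirit of these works, but matroid structure does not suffice here. Our positive result develops the cycle argument of Golany et al. (2012); similar reasoning underlies the sensitivity analysis of network flows by Granot and Veinott (1985). Our simplest counterexample is an instance of the effect found in production theory by Rybczynski (1955).

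Section 2 presents the model, and Section 3 studies the faces of the attacker's polytope. Section 4 contains the characterization, and Section 5 determines the cost of not moving a resource. Proofs of the auxiliary results are given in the appendices.

## 2 The model

We follow the notation of Golany et al. (2012). The nonnegative reals are denoted $\mathbb R_\oplus$. For a vector $z$, let $z^+$ and $z^-$ be its positive and negative parts, so that $z=z^+-z^-$.

The sites are indexed by $N=\{1,\dots,n\}$ and the resources by $M=\{1,\dots,m\}$. Given budgets $C\in\mathbb R^m_\oplus$, the defender selects an allocation from

$$\mathcal X(C)\equiv\Big\{x\in\mathbb R_\oplus^{n\times m}\;\Big|\;\sum_{i\in N}x_{ij}\le C_j\text{ for all }j\in M\Big\}.$$

Site $i$ has initial damage $b_i>0$, and resource $j$ has effectiveness $a_{ij}\ge0$ there. For any $n\times m$ matrix $x$ put $y_i(x)\equiv\sum_j a_{ij}x_{ij}$. The attacker selects $w$ from a nonempty polytope $\mathcal W\subseteq\mathbb R^n_\oplus$, and the defender pays the attacker $\sum_i w_i(b_i-y_i(x))^+$. The original model has $\mathcal W=\{w\ge0\mid\sum_iw_i\le1\}$.

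Adding dominated attacker actions does not affect the defender's problem. We therefore assume throughout that $\mathcal W$ is *down-closed*: $0\le w'\le w\in\mathcal W$ implies $w'\in\mathcal W$. The worst-case damage of $x$ is then

$$D(x)\equiv\max_{w\in\mathcal W}w\cdot(b-y(x))^+=\max_{w\in\mathcal W}w\cdot(b-y(x)).\tag{1}$$

The function $D$ is convex, piecewise linear and nonincreasing. By the minimax theorem, the defender's strategies in Nash equilibria are the minimizers of $D$ over $\mathcal X(C)$. We call them *equilibrium allocations* and denote the minimum by $V(C)$.

We say that $\mathcal W$ is *weakly monotone* if the following holds for all $m$, $a$ and $b$.

> **(WM)** Let $\bar C_q\ge C_q$ for some $q\in M$, and $\bar C_j=C_j$ for $j\ne q$. For every equilibrium allocation $x$ for $C$ there is an equilibrium allocation $\bar x$ for $\bar C$ with $\bar x_{iq}\ge x_{iq}$ for all $i\in N$.

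Theorem 1 of Golany et al. (2012) states that the simplex of the original model is weakly monotone. A product of two simplices need not be.

**Example 1** One team attacks site 1 or 3, and another attacks site 2 or 4. Thus $\mathcal W=\{w\ge0\mid w_1+w_3\le1,\ w_2+w_4\le1\}$. Let

$$b=(2,4,2,4),\qquad a_{11}=a_{42}=2,\qquad a_{21}=a_{32}=1,$$

with all other $a_{ij}$ zero. Lowering the damage of the two teams by $u$ and $v$ requires $u/2+v\le C_1$ and $u+v/2\le C_2$. Hence $u+v\le\frac23(C_1+C_2)$, with equality only if both constraints are tight.

For $C=(1,2)$ the unique equilibrium allocation has $x_{11}=1$ and $x_{32}=2$. For $\bar C=(4,2)$ it has $\bar x_{21}=4$ and $\bar x_{42}=2$. Every deployed unit of both resources has moved.

## 3 Structure of the attacker's efficient faces

A vector $r\in\mathbb R^n$ *exposes* the face $F(r)$ of $\mathcal W$ on which $w\cdot r$ is maximal. A face is *efficient* if it is exposed by a strictly positive vector. A small perturbation of that vector shows that every nonempty face of an efficient face is efficient.

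Site $i$ is *fixed* on a face $F$ if $w_i$ is constant on $F$. Two non-fixed sites are *tied* if their coordinates are proportional as functions on $F$. The classes of tied sites are the *petals* of $F$.

Let $F=F(r)$, with $r>0$, have dimension $d\ge1$ and petals $P_1,\dots,P_s$. The sum of $r_iw_i$ over the non-fixed sites is a positive constant on $F$. Let $\varphi_\nu(w)\ge 0$ be the share of this sum that comes from $P_\nu$. Then there are constants $c_i>0$ such that, on $F$,

$$w_i=c_i\varphi_\nu(w)\quad(i\in P_\nu),\qquad\sum_{\nu=1}^s\varphi_\nu(w)=1.\tag{2}$$

The $\varphi_\nu$ therefore span the affine functions on $F$, and $s\ge d+1$. We call $F$ a *sunflower* if $s=d+1$, or equivalently, if the $\varphi_\nu$ are linearly independent. An efficient vertex also counts as a sunflower. The name is borrowed from set systems whose members share a kernel and are otherwise disjoint.

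In Example 1 the face $w_1+w_3=w_2+w_4=1$ is efficient. It has dimension two and four petals, so it is not a sunflower.

The next proposition shows that only faces of low dimension need to be inspected. Its proof is given in Appendix A.

**Proposition 1** *If all efficient faces of dimension one and two are sunflowers, then all efficient faces are sunflowers.*

Sites may be fully protected, so we also need to understand faces that are not efficient. The following lemma is proved in Appendix B.

**Lemma 1** *Suppose that all efficient faces are sunflowers, and let $F=F(r)$ for some $r\in\mathbb R^n$. Let $K$ be the set of fixed sites, $Z$ the set of non-fixed sites with $r_i=0$, and $P_1,\dots,P_s$ the classes of tied sites among those that remain. If $s>0$, then (2) holds for suitable $c_i>0$ and affine $\varphi_\nu\ge0$. For $\eta\in\mathbb R^n$, the function $w\cdot\eta$ is constant on $F$ if and only if*

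$$\eta_i=0\text{ for all }i\in Z,\qquad\text{and}\qquad\sum_{i\in P_\nu}c_i\eta_i\text{ does not depend on }\nu.\tag{3}$$

Now let $\mathcal I$ be a *family of target sets*, by which we mean a family of subsets of $N$ that is closed under taking subsets and contains all singletons. Randomizing over $\mathcal I$ gives the polytope $\mathcal W(\mathcal I)$, the convex hull of the incidence vectors of its members.

We call $\mathcal I$ a *quota family* if there are disjoint groups of sites $P_1,\dots,P_s$, with $s\ge0$, and an integer $\kappa$ such that

$$\mathcal I=\{I\subseteq N\mid I\text{ meets at most }\kappa\text{ of the groups}\}.$$

The groups need not cover $N$. The next proposition is proved in Appendix C.

**Proposition 2** *All efficient faces of $\mathcal W(\mathcal I)$ are sunflowers if and only if $\mathcal I$ is a quota family.*

## 4 Characterization of allocation-monotonicity

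All our counterexamples come from one construction. Let $F$ be an efficient face and $\hat w$ a point in its relative interior. Let $T_1$ and $T_2$ be disjoint sets of sites at which $\hat w$ is positive; $T_2$ may be empty. Consider the linear system

$$z_i=0\quad(i\notin T_1\cup T_2),\qquad w\cdot z=1\quad(w\in F),\qquad\sum_{i\in T_2}\hat w_iz_i=0.\tag{4}$$

Given a solution $z$, take $r>0$ exposing $F$. Since $w\cdot z$ is constant on $F$, we can scale $r$ up so that $r-z$ also exposes $F$. Put $b=r+z^-$, and for $j=1,2$ and $i\in T_j$ put

$$a_{ij}=1/\hat w_i,\qquad x_{ij}=\hat w_iz_i^-,\qquad\bar x_{ij}=\hat w_iz_i^+.\tag{5}$$

All other entries of $a$, $x$ and $\bar x$ are zero. Let $C$ and $\bar C$ be the vectors of column sums of $x$ and $\bar x$. By (4), $\bar C_1=C_1+1$ and $\bar C_2=C_2$. The proof of the next lemma is given in Appendix D.

**Lemma 2** *If $z$ is the only solution of (4), then $x$ and $\bar x$ are the unique equilibrium allocations for $C$ and $\bar C$, respectively. Further, $V(C)-V(\bar C)=1$.*

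**Theorem 1** *For a down-closed polytope $\mathcal W$ the following are equivalent:*

(a) *$\mathcal W$ is weakly monotone.*

(b) *Condition (WM) holds whenever $m=2$ and all $a_{ij}$ are positive.*

(c) *Every efficient edge has two petals, and every efficient two-dimensional face has three.*

(d) *Every efficient face is a sunflower.*

*If these conditions fail, then there is a two-resource game with budgets $0<C_1<\bar C_1$ and $C_2=\bar C_2$ in which the two equilibrium allocations are unique and no site receives resources under both.*

*Proof* Clearly (a) implies (b), and (c) implies (d) by Proposition 1.

**(b) implies (c).** Let $F$ be an efficient face of dimension $d\in\{1,2\}$ with at least $d+2$ petals. We shall choose $\hat w$, $T_1$ and $T_2$ so that (4) has a unique solution, and this solution has a negative entry in $T_1$. Lemma 2 then gives the last assertion of the theorem. It also refutes (b). Indeed, the set of minimizers of $D$ is upper semicontinuous in $(a,b)$, so the violation of (WM) survives any sufficiently small perturbation that makes $a$ positive. The $b_i$ can be made distinct in the same way.

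Take any $\hat w$ in the relative interior of $F$, and use affine coordinates $\zeta\in\mathbb R^d$ on $F$ with origin $\hat w$. Keep one site from each petal and write

$$w_i=\hat w_i(1+p_i\cdot\zeta).$$

The points $p_i\in\mathbb R^d$ are distinct and nonzero, and by (2) their convex hull contains $0$. In the variables $f_i=\hat w_iz_i$, system (4) reads

$$\sum_{i\in T_1\cup T_2}f_ip_i=0,\qquad\sum_{i\in T_1}f_i=1,\qquad\sum_{i\in T_2}f_i=0.\tag{6}$$

*Case I: some affinely independent set of the points has $0$ in its affine hull but not in its convex hull.* Let $T_1$ be this set and let $T_2=\emptyset$. Then (6) has a unique solution, and it has a negative entry.

Case I applies whenever two of the points lie on the same ray from $0$, and hence whenever $d=1$. From now on assume that it does not apply. Then $d=2$, and there are at least four points, all on different rays.

It suffices to find four of the points, labeled $p_1,\dots,p_4$, and a vector $\ell$ with

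$$\ell\cdot p_1>\ell\cdot p_2>0,\qquad\ell\cdot p_3=\ell\cdot p_4.\tag{7}$$

To see this, take $T_1=\{1,2\}$ and $T_2=\{3,4\}$. Multiplying the first equation of (6) by $\ell$ gives

$$f_1=-\frac{\ell\cdot p_2}{\ell\cdot p_1-\ell\cdot p_2}<0,\qquad f_2=1-f_1.$$

The vector $f_1p_1+f_2p_2$ is orthogonal to $\ell$, so it is a multiple of $p_3-p_4$. Hence exactly one choice of $f_3=-f_4$ completes the solution.

*Case II: three of the points lie in an open half-plane bounded by a line through $0$.* They are collinear, since otherwise Case I would apply. Their line misses $0$ because they lie on different rays. Label them so that $p_2$ is between $p_1$ and $p_3$. As $0$ is in the convex hull of all the points, some point $p_4$ is off this line.

Since Case I does not apply, both triangles $p_1p_2p_4$ and $p_3p_2p_4$ contain $0$. So $0$ lies on their common side $[p_2,p_4]$. In suitable linear coordinates,

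$$p_1=(\beta,1),\quad p_2=(0,1),\quad p_3=(-\alpha,1),\quad p_4=(0,-\gamma)$$

with $\alpha,\beta,\gamma>0$. The vector $\ell=(1+\gamma,\alpha)$ satisfies (7).

*Case III: no three of the points lie in such a half-plane.* Take four points in cyclic order around $0$. Any two consecutive angles between their rays sum to at least $\pi$, and all four sum to $2\pi$. So the rays form two opposite pairs.

Consequently there are positive multiples $\psi_1,\dots,\psi_4$ of the four coordinate functions such that $\psi_1+\psi_3=\psi_2+\psi_4=1$, and $(\psi_1,\psi_2)$ are affine coordinates on $F$. These facts do not involve $\hat w$. Choosing $\hat w$ anew, and exchanging the two pairs if necessary, we may assume that $\alpha\equiv\psi_1(\hat w)<\beta\equiv\psi_2(\hat w)$. With $\zeta=(\psi_1-\alpha,\psi_2-\beta)$ the points become

$$p_1=\Big(\frac1\alpha,0\Big),\quad p_2=\Big(0,\frac1\beta\Big),\quad p_3=\Big(\frac{-1}{1-\alpha},0\Big),\quad p_4=\Big(0,\frac{-1}{1-\beta}\Big).$$

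The vector $\ell=(1-\alpha,1-\beta)$ satisfies (7).

**(d) implies (a).** Let $C(t)$ be obtained from $C$ by adding $t$ to $C_q$. The function $V(C(t))$ is convex, piecewise linear and nonincreasing.

It suffices to prove that, for every $C$ and every equilibrium allocation $x$ for $C$, the conclusion of (WM) holds with $\bar C=C(\epsilon)$ for all sufficiently small $\epsilon>0$. Indeed, by compactness and continuity of $V$, the set of $t\in[0,\bar t]$ for which the conclusion holds is closed. Applying the local statement at its largest element shows that this element is $\bar t$.

Spending unused resources cannot increase $D$, so we may assume that $x$ exhausts all budgets. Let $-\sigma$ be the right derivative of $V(C(t))$ at $0$. If $\sigma=0$, then $x$ remains optimal. Assume therefore that $\sigma>0$.

*Step 1: choosing a direction.* Call a matrix $h$ *feasible* if column $q$ sums to $1$, all other columns sum to $0$, and $h_{ij}\ge0$ whenever $x_{ij}=0$. Let $G=F(b-y(x))$. For feasible $h$ and small $\epsilon>0$,

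$$D(x+\epsilon h)=V(C)-\epsilon\min_{w\in G}w\cdot y(h).\tag{8}$$

The minimum in (8) is thus at most $\sigma$. Call $h$ *optimal* if the minimum equals $\sigma$; then $x+\epsilon h$ is an equilibrium allocation for $C(\epsilon)$ for all small $\epsilon$.

Optimal directions exist. Take $t_0>0$ such that $V(C(t))$ is affine on $[0,t_0]$, and an equilibrium allocation $x'$ for $C(t_0)$ that exhausts all budgets. By convexity of $D$, the direction $(x'-x)/t_0$ is optimal.

Choose an optimal $h$ with the fewest nonzero entries. Subject to this, let the face $F\subseteq G$ on which the minimum in (8) is attained have the most vertices. We claim:

> **(R)** If $e$ is supported in the support of $h$, has zero column sums, and $w\cdot y(e)$ is constant on $F$, then $e=0$.

Suppose that $e\neq0$ has these properties. For small $\mu$ of either sign, $h+\mu e$ is feasible, and its minimum in (8) is $\sigma$ plus $\mu$ times the constant. The constant must therefore be zero.

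Replacing $e$ by $-e$ if necessary, we may assume that $h_{ij}e_{ij}<0$ for some entry. Increase $\mu$ from $0$ until a nonzero entry of $h+\mu e$ first vanishes, or a vertex $w$ of $G$ outside $F$ first satisfies $w\cdot y(h+\mu e)=\sigma$. The resulting direction is optimal and contradicts the choice of $h$. This proves (R).

It remains to show that column $q$ of $h$ is nonnegative.

*Step 2: converting the direction into a flow.* Fix $\epsilon>0$ so small that $x+\epsilon h$ is an equilibrium allocation for $C(\epsilon)$, that it is positive on the support of $h$, and that $F=F(b-y(x+\epsilon h))$. By the minimax theorem, some $\hat w$ forms with $x+\epsilon h$ a saddle point of the function $w\cdot(b-y(\cdot))$ in (1).

Then $\hat w\in F$. With $\xi_j\equiv\max_i\hat w_ia_{ij}$, the best-response property of $x+\epsilon h$ gives

$$\hat w_ia_{ij}=\xi_j\quad\text{whenever }h_{ij}\ne0.\tag{9}$$

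In particular, $\xi_q=\hat w\cdot y(h)=\sigma>0$.

Apply Lemma 1 to $F$. The vector $y(h)$ satisfies (3); let $\tau$ be the common value of the sums there. Form a multigraph with one node for each resource, one for each site in $Z$, one for each $P_\nu$, and a single node for $K$. For each $(i,j)$ with $\xi_jh_{ij}\ne0$, join $j$ to the node containing $i$, and let this edge carry the signed flow $\xi_jh_{ij}$ away from $j$.

By (9), the net flow into site $i$ is $\hat w_iy_i(h)$. Therefore:

- node $q$ has net outflow $\sigma$;
- the other resource nodes and the nodes of $Z$ conserve flow;
- node $P_\nu$ has net inflow $\varphi_\nu(\hat w)\tau$.

*Step 3: the signs of the flow at $q$.* Take a cycle, or a path from $q$ to $K$, and send one unit of flow along it. Put $e_{ij}=\pm1/\xi_j$ on its edges, according to whether the unit leaves or enters $j$, and $e_{ij}=0$ elsewhere.

By (9), $\hat w_i>0$ at each site involved, and $\hat w_iy_i(e)$ is the net amount that enters site $i$. Conservation of the unit flow and (2) show that $y(e)$ satisfies (3), with all the sums equal to zero. Hence $w\cdot y(e)$ is constant on $F$.

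For a cycle, $e$ has zero column sums, which contradicts (R). So the multigraph is a forest.

If there is a path from $q$ to $K$, then $h-\sigma e$ has zero column sums. By (R), $h=\sigma e$, and column $q$ of this matrix is nonnegative.

Otherwise the outflow $\sigma>0$ of $q$ is absorbed by the nodes $P_\nu$ in its tree, so $\tau>0$. Every node of that tree other than $q$ then has nonnegative net inflow. The flow on an edge at $q$ is the total net inflow of the subtree beyond that edge, so it is nonnegative. Thus $h_{iq}\ge0$ for all $i$. □

Combining Theorem 1 with Proposition 2 gives the explicit characterization.

**Theorem 2** *For a family of target sets $\mathcal I$, the polytope $\mathcal W(\mathcal I)$ is weakly monotone if and only if $\mathcal I$ is a quota family.*

A quota family with $0<\kappa<s$ satisfies basis exchange only if all its groups are singletons. Hence the independent sets of a loopless matroid give a weakly monotone polytope exactly when the matroid is a uniform matroid together with coloops.

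The next example applies Theorem 1 to polytopes that may have fractional vertices.

**Example 2** Let $\mathcal W=\{w\in[0,1]^n\mid\sum_ig_i(w_i)\le H\}$. Here $H>0$, and the attack costs $g_i$ are convex, nondecreasing and piecewise linear, with $g_i(0)=0$. The case $g_i(w_i)=w_i$ is the down-closure of the action set proposed in Section 6 of Golany et al. (2012).

Introducing a multiplier for the cost constraint shows that, for $r>0$, the face $F(r)$ is the intersection of a box with a hyperplane normal to $r$. If the box has $s$ nondegenerate sides, then $F(r)$ is a point or has dimension $s-1$, and it has at most $s$ petals. So $\mathcal W$ is weakly monotone.

## 5 The cost of not moving a resource

A failure of (WM) would matter little if the old deployment were always almost as good as the new one. Let $x$ be an equilibrium allocation for $C$, and let $\bar C$ be as in (WM), with $\bar C_q>C_q$. Suppose that the defender holds $B\ge C_q$ units of resource $q$ but cannot move those already deployed. The other resources keep their budgets and may be moved freely. The least attainable damage is

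$$V_x(B)\equiv\min\Big\{D(x')\;\Big|\;x'\ge0,\ \ x'_{iq}\ge x_{iq}\ (i\in N),\ \ \sum_ix'_{iq}\le B,\ \ \sum_ix'_{ij}\le C_j\ (j\ne q)\Big\}.$$

Weak monotonicity says that $V_x(\bar C_q)=V(\bar C)$.

**Theorem 3**

(a) *In every game, for $C_q\le B\le C_q+\bar C_q$,*

$$V(C)-V_x(B)\ \ge\ \frac{B-C_q}{\bar C_q}\,\big(V(C)-V(\bar C)\big).\tag{10}$$

(b) *Let $\mathcal I$ be a family of target sets that is not a quota family, and let $0<C_1<\bar C_1$ be arbitrary. There is a two-resource game on $\mathcal W(\mathcal I)$, with a suitable $C_2=\bar C_2$, in which the equilibrium allocation $x$ for $C$ is unique, $V(\bar C)<V(C)$, and (10) with $q=1$ holds with equality for every $B$ in its range.*

*Proof* (a) Let $\lambda=(B-C_q)/\bar C_q$, and let $\bar x$ be an equilibrium allocation for $\bar C$. Take $(1-\lambda)x+\lambda\bar x$ and add $\lambda x_{iq}$ to each entry $(i,q)$. The result is feasible for $V_x(B)$. As $D$ is convex and nonincreasing, its damage is at most $(1-\lambda)V(C)+\lambda V(\bar C)$.

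(b) There are only two nonconstant 0–1 functions on two points, so every efficient edge of $\mathcal W(\mathcal I)$ is a sunflower. By Propositions 1 and 2, some efficient two-dimensional face $F$ has at least four petals. Two suitable coordinates map $F$ injectively into the plane and send its vertices to $\{0,1\}^2$. So $F$ is affinely a square or a triangle.

On the square with coordinates $\alpha,\beta$, the only nonconstant affine functions with values 0 and 1 at the vertices are $\alpha$, $1-\alpha$, $\beta$ and $1-\beta$. All four must occur as coordinates of sites.

On a triangle with barycentric coordinates $\alpha,\beta,\gamma$, there are six such functions, in three complementary pairs. Either two complete pairs occur, or exactly one complete pair occurs together with one member of each other pair. In the latter case the two unpaired functions are both barycentric coordinates or both complements. Otherwise the list would be $\gamma,1-\gamma,\alpha,1-\beta$ up to symmetry. The vertex $\alpha=1$ would then dominate the vertex $\beta=1$, which is impossible on an efficient face.

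In all cases we can label four sites and choose affine coordinates $(\alpha,\beta)$ so that $F$ contains the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$, and $(w_1,\dots,w_4)$ is given by a row of Table 1.

**Table 1** The three configurations and the solutions of (4) at $\hat w=(u,v)$

| $(w_1,w_2,w_3,w_4)$ | Range of $(u,v)$ | $\delta$ | $\delta\cdot(z_1,z_2,z_3,z_4)$ |
|---|---|---|---|
| $(\alpha,\ \beta,\ 1-\alpha,\ 1-\beta)$ | $0<u<v=\frac13$ | $v-u$ | $(v-1,\ 1-u,\ v-1,\ 1-u)$ |
| $(\alpha,\ \alpha+\beta,\ 1-\alpha,\ 1-\beta)$ | $0<u<v=\frac13$ | $v-u$ | $(u+v-2,\ 1-u,\ v-1,\ 1-u)$ |
| $(\alpha,\ \alpha+\beta,\ \beta,\ 1-\alpha-\beta)$ | $u=\frac13,\ 0<v<\frac23$ | $v$ | $(u+v-1,\ 1-u,\ u+v-1,\ v)$ |

Let $\hat w$ be the point $(\alpha,\beta)=(u,v)$, and take $T_1=\{1,2\}$ and $T_2=\{3,4\}$. Substitution shows that the listed $z$ solves (4).

In each row the four functions satisfy just one linear dependence, up to scaling. Its coefficient vector $\eta$ is $(1,-1,1,-1)$, $(2,-1,1,-1)$ and $(1,-1,1,0)$, respectively. Each time $\hat w_3\eta_3+\hat w_4\eta_4=\delta\ne0$. So the solution of (4) is unique, and Lemma 2 applies to the game (5).

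We have $z_1,z_3<0<z_2,z_4$. The budgets of resource 1 are therefore $C_1=-uz_1$ and $\bar C_1=\hat w_2z_2=C_1+1$. In each row, $-uz_1$ takes every positive value as $(u,v)$ runs over its range. Thus every ratio $C_1/\bar C_1\in(0,1)$ occurs. A change of the unit of resource 1, which does not affect (10), gives the prescribed budgets.

Now let $w'\in F$ be the point $(\alpha,\beta)=(0,\delta/(1-u))$. Then $w'_1=0$ and $w'_2z_2=1$. Since $w'\cdot z=1$, we get $w'_3z_3+w'_4z_4=0$. Comparison with the last equation of (4) shows that $w'_3/\hat w_3=w'_4/\hat w_4$; call this number $\chi$.

Against $w'$, a unit of resource 2 saves $\chi$ at sites 3 and 4 and nothing elsewhere. A unit of resource 1 saves $w'_2/\hat w_2=1/\bar C_1$ at site 2 and nothing elsewhere. The allocation $x$ puts all of resource 1 at site 1 and all of resource 2 at site 3, and $b-y(x)$ exposes $F$. Hence $V(C)=w'\cdot b-\chi C_2$.

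Every $x'$ that is feasible for $V_x(B)$ has $x'_{21}\le B-C_1$. It follows that

$$D(x')\ \ge\ w'\cdot b-\chi C_2-\frac{x'_{21}}{\bar C_1}\ \ge\ V(C)-\frac{B-C_1}{\bar C_1}.$$

As $V(C)-V(\bar C)=1$, this is the reverse of (10). □

To illustrate, let the stock of an immovable resource grow from 100 to 101 units. Against a quota family the defender always obtains the full equilibrium reduction in damage. Against any other family there is a game in which the defender obtains only $1/101$ of that reduction and needs 201 units to obtain all of it.

## 6 Concluding remarks and future research

Whether a growing resource can always stay in place is decided by the efficient edges and two-dimensional faces of the attacker's polytope. Among attackers who choose sets of targets, the interchangeable teams suggested by Golany et al. (2012) are essentially the last case in which their theorem is true. Before relying on it, a planner should check whether the attacker faces restrictions beyond a single quota, such as separate territories.

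Theorem 3(b) is restricted to families of target sets, and its games use zero effectiveness values, as the model allows. For a general polytope that violates Theorem 1(c), we have shown that the whole stock may have to move, but we have not determined the worst-case cost of leaving it in place. Theorem 3 also assumes that the defender starts in equilibrium. A defender who anticipates the larger budget could accept more damage initially in order to lose less later. Non-polyhedral action sets and non-zero-sum payoffs are not treated here.

## Appendix A: Proof of Proposition 1

*Proof* Let $F$ be an efficient face of least dimension $d$ that is not a sunflower, and suppose that $d\ge3$. The set $\Phi=\{1,\varphi_1,\dots,\varphi_s\}$ consists of at least $d+3$ nonzero, nonnegative, pairwise non-proportional affine functions on $F$.

Every facet of $F$ is a sunflower with $d$ petals. On a facet, each member of $\Phi$ therefore restricts to zero or to a positive multiple of one of $d+1$ functions $1,\psi_1,\dots,\psi_d$. Up to scaling, the only linear dependence among these functions is

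$$1-\psi_1-\dots-\psi_d=0.\tag{11}$$

Fix a facet, defined by the vanishing of an affine function $f$ on $F$. A member of $\Phi$ that restricts to zero is a multiple of $f$, so there is at most one such member. If $\varphi,\varphi'\in\Phi$ are distinct and have proportional nonzero restrictions, then $\varphi-c\varphi'$ is a nonzero multiple of $f$ for some $c>0$. By counting, one of the following occurs:

1. One member restricts to zero, and two others have proportional nonzero restrictions.
2. Three members have proportional nonzero restrictions.
3. There are two disjoint pairs of members, each pair having proportional nonzero restrictions.

In the first two cases three members of $\Phi$ are linearly dependent. In the third, four members satisfy a dependence with two positive and two negative coefficients. In every case the members involved span a space $L$ of dimension at most three.

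The functions defining the facets of $F$ span all affine functions on $F$, a space of dimension $d+1\ge4$. Choose a facet whose defining function is not in $L$. Restriction to this facet is injective on $L$. The three or four members therefore restrict to positive multiples of distinct functions in that facet's list $1,\psi_1,\dots,\psi_d$, and their dependence persists.

This contradicts (11), which has at least four terms, all but one of the same sign. □

## Appendix B: Proof of Lemma 1

*Proof* Since $\mathcal W$ is down-closed, $w_i=0$ on $F$ whenever $r_i<0$. So the classes $P_\nu$ lie in $S\equiv\{i\mid r_i>0\}$, and (2) follows as in Section 3.

We first show that the $\varphi_\nu$ are linearly independent. Let $\pi$ be the projection onto the coordinates in $S$. Down-closedness gives $F\subseteq F(r^+)$ and $\pi(F)=\pi(F(r^+))$.

For $w\in F$, let $w'$ maximize the sum of the coordinates over $\{w''\in\mathcal W\mid w''\ge w\}$. By LP duality, $w'$ maximizes $(\mathbf 1+\mu)\cdot w''$ over $\mathcal W$ for some $\mu\ge0$, so it lies on an efficient face. Since $w'\ge w\in F(r^+)$, we also have $w'\in F(r^+)$ and $\pi(w')=\pi(w)$.

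Thus $\pi(F)$ is the union of the projections of the finitely many efficient faces contained in $F(r^+)$. For one of these faces, say $F'$, the sets $\pi(F')$ and $\pi(F)$ have the same affine hull. The coordinates in $S$ then satisfy the same affine relations on $F'$ as on $F$. Representatives of the $P_\nu$ belong to different petals of the sunflower $F'$. Their coordinates are linearly independent on $F'$, and hence on $F$.

For $i\in Z$, the face $F$ contains two points that differ only in coordinate $i$. So $w\cdot\eta$ can be constant on $F$ only if $\eta$ vanishes on $Z$. For such $\eta$, the function $w\cdot\eta$ differs by a constant from

$$\sum_\nu\Big(\sum_{i\in P_\nu}c_i\eta_i\Big)\varphi_\nu(w).$$

By (2) and linear independence, this is constant exactly when the coefficients of the $\varphi_\nu$ are all equal. □

## Appendix C: Proof of Proposition 2

*Proof* Let $\mathcal I$ be a quota family and $r>0$. If $\kappa\ge s$, then $F(r)$ is a vertex. Otherwise a best target set consists of the ungrouped sites and $\kappa$ groups of largest total weight. Either it is unique, or there are $t\ge2$ groups of equal weight from which any $\kappa'$ may be chosen, with $0<\kappa'<t$. In the latter case $F(r)$ has dimension $t-1$ and has $t$ petals. So $F(r)$ is a sunflower.

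Conversely, assume that all efficient faces are sunflowers. Let $F$ be an efficient face of dimension $d\ge1$, and put $s=d+1$. Its vertices are 0–1 vectors, so tied sites have equal coordinates. Let $u_1,\dots,u_s$ be the coordinates of the petals. They identify $F$ with a 0–1 polytope whose affine hull is a hyperplane $\rho\cdot u=1$ with $\rho>0$. We claim that $F$ is a *hypersimplex*, that is,

$$F=\Big\{u\in[0,1]^s\;\Big|\;\sum_\nu u_\nu=\kappa\Big\}\quad\text{for an integer }0<\kappa<s.\tag{12}$$

The proof is by induction on $d$. The vertices of $F$ form an antichain of at least $s$ points in $\{0,1\}^s$. For $s=2$ and $s=3$ such an antichain is a complete level, which proves (12) for $d\le2$.

Let $d\ge3$, and suppose that no $u_\nu$ is constant on some facet $F'$. As $F'$ has $s-1$ petals, two coordinates coincide on it, say $u_1=u_2$. By induction $F'$ is a hypersimplex in $u_2,\dots,u_s$. Since $s-1\ge3$, at least one of the conditions $u_s=0$ and $u_s=1$ defines a facet $R$ of $F'$, and $u_1=u_2$ is nonconstant on $R$.

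Let $F''$ be the other facet of $F$ that contains $R$. On $F''$ the functions $u_1$ and $u_2$ are nonconstant. They are not identical there, because $u_1=u_2$ defines the affine hull of $F'$ within that of $F$. So they are different coordinates of the hypersimplex $F''$.

A facet of a hypersimplex of dimension at least two fixes one coordinate and is a hypersimplex in the others. Two different coordinates cannot be identical and nonconstant on it. Applied to the facet $R$ of $F''$, this is a contradiction.

Every facet of $F$ is therefore given by some $u_\nu=0$ or $u_\nu=1$, and $F=\{u\in[0,1]^s\mid\rho\cdot u=1\}$. At most two coordinates vary along an edge of this polytope. Since the vertices are integral and $\rho>0$, each edge raises one coordinate by 1 and lowers another by 1. So $\sum_\nu u_\nu$ is constant on $F$, and (12) follows.

Now let $F=F(r^0)$, with $r^0>0$, be an efficient face that is maximal under inclusion. Every $r>0$ for which $w\cdot r$ is constant on $F$ exposes $F$. Otherwise the first vector on the segment from $r^0$ to $r$ that fails to expose $F$ would expose a strictly larger efficient face. By taking limits of $r+\epsilon r^0$, we obtain

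$$F\subseteq F(r)\quad\text{for every }r\ge0\text{ such that }w\cdot r\text{ is constant on }F.\tag{13}$$

Applying (13) to the unit vector of a fixed site shows that this site has $w_i=1$ on $F$. If $F$ is a vertex, then $N\in\mathcal I$, and $\mathcal I$ is a quota family with no groups.

Otherwise, by (12), $\mathcal I$ contains every set that meets at most $\kappa$ petals of $F$. Let $I\in\mathcal I$. Choose one site from each petal, taking it from $I$ whenever possible, and let $r$ be the incidence vector of the chosen sites. Then $w\cdot r=\kappa$ on $F$, so by (13) the set $I$ meets at most $\kappa$ petals. Hence $\mathcal I$ is a quota family. □

## Appendix D: Proof of Lemma 2

*Proof* By (5), $b-y(x)=r$ and $b-y(\bar x)=r-z$, and both vectors expose $F$. For every $x'\in\mathcal X(C)$,

$$D(x')\ \ge\ \hat w\cdot(b-y(x'))=\hat w\cdot b-\sum_{j=1}^2\sum_{i\in T_j}x'_{ij}\ \ge\ \hat w\cdot b-C_1-C_2=\hat w\cdot r=D(x).$$

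So $x$ is an equilibrium allocation.

Suppose that equality holds throughout. Then $x'$ spends all of resource $j$ on $T_j$, and $\hat w$ maximizes $w\cdot(b-y(x'))$ over $\mathcal W$. Since $\hat w$ is in the relative interior of $F$, this function is constant on $F$.

Consequently $\eta\equiv y(x')-y(x)$ is supported in $T_1\cup T_2$, and $w\cdot\eta$ is constant on $F$. Also $\sum_{i\in T_j}\hat w_i\eta_i=0$ for $j=1,2$, so the constant is zero. Thus $z+\eta$ solves (4), and $\eta=0$ by uniqueness. As $T_1$ and $T_2$ are disjoint, $x'=x$.

The same argument applies to $\bar x$ and $\bar C$. Finally, $V(C)-V(\bar C)=\hat w\cdot z=1$. □
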